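# Pricing and Empty Container Repositioning on Cyclic Routes: The Structure of the Exact Optimal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu, Lee and Lee (2020) characterized optimal pricing and repositioning between two ports in an approximate model that replaces the containers at sea by constants. We analyze the exact model on a cyclic route with any number of ports, any transit times, and priced cargo between consecutive ports. As in their model, demand noise is additive, revenue is concave, and shortages are met by leasing. For a fixed fleet, optimal expected demands and repositioning quantities are monotone in the location of every container, with sensitivities at most one. If storing containers at sea is unprofitable, these decisions also lie between two rules that see the containers at sea only through inventory positions. With two ports and piecewise linear costs, the repositioning bounds are explicit threshold rules. They coincide for one-period transit times and recover the policy of Lu et al. without their restriction on leasing. Finally, on every strongly connected network that is not a single cycle, time-varying data can make a sensitivity equal to any prescribed integer.

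**Key words:** Empty container repositioning; dynamic pricing; transit times; $L^\natural$-concavity; multimodularity.

## 1 Introduction

An ocean liner has two ways to correct an imbalance of containers. It can ship empty containers, or it can change freight rates so that cargo carries them where they are needed. Both act with a delay, because a voyage may last several weeks. A good decision should therefore depend on when the containers at sea will arrive.

Lu, Lee and Lee (2020) formulate this problem for two ports as a stochastic dynamic program (DP). They replace the in-transit quantities by constants and obtain a model with three state variables. For that model they prove that the optimal decisions are monotone and that repositioning follows two target inventory positions. The latter result assumes that leasing containers in order to reposition them is never optimal. Their approximation is exact for one-period transit times. They leave the structure of the exact policy for longer voyages undetermined, and they name larger networks as an open direction.

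In this paper, we work with the exact DP. We regard idle stock, booked cargo and each batch at sea as consecutive positions on a ring. Pricing and repositioning then move containers across the same points of the ring and can be analyzed together. Our contributions are as follows.

1. On any cyclic route, we order the effects of all positions on each decision (Theorem 1) and show that vessels are loaded up to state-dependent levels (Theorem 2).
2. We bound the exact optimal decisions by two inventory-position rules (Theorem 3). The rules differ only by a unit surcharge, equal to the holding and leasing rates summed over the sea positions. The repositioning bound assumes that storage at sea is unprofitable. It extends the two-target theorem of Lu et al. to arbitrary transit times and removes their leasing assumption (Corollary 1).
3. Among strongly connected networks, only cyclic routes have monotone or bounded sensitivities for all time-varying data (Theorem 4).

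Section 2 reviews related work and Section 3 gives the model. Section 4 treats cyclic routes and Section 5 treats other networks. Section 6 gives an extension and Section 7 concludes. Proofs are in the appendices.

## 2 Literature Review

For two-port services without pricing or containers in transit, Song (2007) and Ng et al. (2012) derive optimal repositioning policies. For more ports, Song and Dong (2008) and Zhang et al. (2014) develop threshold heuristics. Benjaafar et al. (2022) describe optimal repositioning in rental networks through a no-repositioning region, with exogenous demand. The closest work is Lu et al. (2020), whose model and two-stage treatment of the decisions we adopt. We cite their results by the numbering of the December 2019 manuscript.

Our monotonicity argument builds on known ideas. Weber and Stidham (1987) show that, in a cycle of exponential queues, advancing a customer weakly lowers the optimal rate at the queue it leaves and weakly raises the others. The underlying property is multimodularity (Hajek, 1985), which is $L^\natural$-convexity in partial sums (Murota, 2005). Zipkin (2008) and Pang et al. (2012) use partial sums to order sensitivities in inventory systems with lead times, the latter with pricing. Theorem 1 applies these ideas to the shipping model. Theorems 3 and 4 need further arguments.

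For joint pricing and inventory control with lead times, Bernstein et al. (2016) propose a heuristic based on a weighted inventory position, and Chen et al. (2024) prove that constant-order policies are asymptotically optimal. Theorem 3 instead bounds the optimal decisions themselves. In deterministic convex-cost network flows, sensitivities are at most one on every graph (Granot and Veinott, 1985). Theorem 4 shows that this bound can fail without limit under sequential uncertainty.

## 3 The Model

The network is a finite directed graph without loops or parallel arcs. Its nodes are ports. Each arc $(i,j)$ is a lane with integer transit time $L_{ij}\ge1$. At the start of period $t=1,\dots,T$, the liner observes the stock $z_i$ at each port, the batches at sea, and the demand $d_{ij}$ on each lane. Negative stock represents leasing. Events then occur in the following order.

1. The liner repositions $u_{ij}\ge0$ empty containers at unit cost $c_{ij,t}$. The load $d_{ij}+u_{ij}$ becomes available at port $j$ in period $t+L_{ij}$.
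2. Port $i$ incurs the holding and leasing cost $G_{i,t}\big(z_i-\sum_j(d_{ij}+u_{ij})\big)$.
3. The liner sets prices by choosing expected demands $\lambda_{ij}\in\Lambda_{ij,t+1}$. It earns $\alpha r_{ij,t+1}(\lambda_{ij})$, where $r$ is revenue net of handling cost and $\alpha\in(0,1]$ is the discount factor.
4. The next demands $\lambda_{ij}+\epsilon_{ij,t+1}$ are realized.

In period $T+1$ only the cost in step 2 is paid, with $u=0$. The liner maximizes expected discounted profit. A larger $\lambda$ corresponds to a lower price.

**Assumption 1.** Each $r$ is continuous and concave on the compact interval $\Lambda$, and each $c$ is positive. Each $G_{i,t}$ is nonnegative and convex, with slopes in $[-b_{i,t},h_{i,t}]$ for some $b_{i,t},h_{i,t}\ge0$. The noise vectors have mean zero and are independent across periods. Demands are nonnegative.

Assumption 1 holds throughout. We set $h_{i,t}=b_{i,t}=0$ for $t>T+1$. The next assumption is used only where stated.

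**Assumption 2.** For every lane and period, $c_{ij,t}>\sum_{l=0}^{L_{ij}-1}\alpha^l h_{j,t+l}$.

Thus a voyage costs more than storing the container at its destination for the same time. For one-period transit times this is Assumption 3 of Lu et al.

A *cyclic route* has ports $1,\dots,K$, with $K\ge2$, and only the lanes $(i,i+1)$, with indices modulo $K$. We then index each lane by its origin. The exact model of Lu et al. has $K=2$, $L_1=L_2$ and $G(x)=hx^++bx^-$. Their approximate model has $K=2$, $L_1=L_2=1$ and translated functions $G$. Both are special cases of ours.

## 4 The Exact Model on a Cyclic Route

### 4.1 Preliminaries

Arrange $n=\sum_i(L_i+1)$ positions on a ring, numbered modulo $n$. The state $s\in\mathbb R^n$ lists their contents:

- The *idle position* $o_i$ holds $z_i-d_i$.
- The *booked position* $o_i+1$ holds $d_i$.
- The *sea position* $o_i+1+l$, for $1\le l<L_i$, holds the batch loaded on lane $i$ exactly $l$ periods ago.

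Hence $o_{i+1}=o_i+L_i+1$. The entries of $s$ sum to the fleet size $N$.

With unit vectors $e_p$, let $\delta_p=e_{p+1}-e_p$. This vector advances one container from position $p$. Define

$$Dv=\sum_p v_p\delta_p\quad(v\in\mathbb R^n),\qquad Ba=\sum_i a_i\delta_{o_i}\quad(a\in\mathbb R^K).$$

Let $\Gamma$ be the linear map describing one period of sailing: $\Gamma e_p=e_p$ if $p$ is idle, and $\Gamma e_p=e_{p+1}$ otherwise. The exact DP is

$$
\begin{aligned}
J_t(s)&=\max_{u\ge0}\{W_t(s+Bu)-c_t\cdot u\},\\
W_t(s)&=H_t(\Gamma s)-\sum_iG_{i,t}(s_{o_i}),\\
H_t(x)&=\max_{\lambda\in\prod_i\Lambda_{i,t+1}}\Big\{\alpha\sum_i r_{i,t+1}(\lambda_i)+Q_t(x+B\lambda)\Big\},\\
Q_t(x)&=\alpha\,\mathbb E J_{t+1}(x+B\epsilon_{t+1}),
\end{aligned}\tag{1}
$$

with $J_{T+1}(s)=-\sum_iG_{i,T+1}(s_{o_i})$. These functions are defined on all of $\mathbb R^n$. In an actual state, booked and sea entries are nonnegative. In an actual pricing state $x=\Gamma(s+Bu)$, the booked entries are zero.

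Let $\mathcal M$ be the class of functions $F$ that are concave, Lipschitz and bounded above, and for which $v\mapsto F(s+Dv)$ is supermodular for every $s$. Since $D\mathbf 1=0$, this function of $v$ is $L^\natural$-concave.

**Lemma 1.** *All functions in (1) belong to $\mathcal M$. Both maximizations have componentwise least solutions.*

We denote these solutions by $u_t^*(s)$ and $\lambda_{t+1}^*(x)$ and call them the optimal policy.

### 4.2 Monotone Properties of the Optimal Policy

**Theorem 1.** *On a cyclic route, let $a^*$ be either $u_t^*$ or $\lambda_{t+1}^*$, and fix a lane $i$.*

*(i) For all $s,v\in\mathbb R^n$,*

$$\min_p v_p-v_{o_i}\ \le\ a_i^*(s+Dv)-a_i^*(s)\ \le\ \max_p v_p-v_{o_i}.\tag{2}$$

*(ii) For $\omega\ge0$, the values $g(p)=a_i^*(s+\omega e_p)$ satisfy*

$$g(o_i+1)\le g(o_i+2)\le\dots\le g(o_i+n)=g(o_i)\le g(o_i+1)+\omega.$$

*(iii) Run the optimal policy from $s+Dv$ and from $s$ with the same noise. The bounds in (2) also hold for the difference between the sums of all lane-$i$ decisions (repositioning quantities and expected demands) up to any later time.*

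By part (ii), the closer a container is to being loaded at port $i$, the lower the price on lane $i$ and the more empties that lane carries. By part (iii), shocks are not amplified. A demand surprise of $\omega$ on one lane raises cumulative shipments on each other lane by between $0$ and $\omega$, on every sample path.

For two ports and one-period transit times, take $o_1=1$ and $o_2=3$. Applying (2) successively to the moves $\omega\delta_3$, $\omega\delta_4$ and $\omega\delta_2$, and to their sum, gives Theorem 2(i) of Lu et al. Applying it to $\omega(\delta_3+\delta_4)$ gives the inequalities of their Theorem 1.

### 4.3 The Structure of the Optimal Policy

Fix the period, the stocks $z$ and the batches at sea. Let $f^*(d)=d+u_t^*$ be the optimal load vector at demands $d\ge0$.

**Theorem 2.** *On a cyclic route, there are nondecreasing functions $S_i(d_{-i})$, satisfying $S_i(d_{-i}+\omega\mathbf 1)\le S_i(d_{-i})+\omega$ for $\omega\ge0$, such that:*

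*(i) $f_i^*(d)=\max\{d_i,S_i(d_{-i})\}$.*

*(ii) $f^*(d)$ is the least $f\ge d$ with $f_i\ge S_i(f_{-i})$ for all $i$.*

*Under Assumption 2, at least one lane carries no empty containers.*

Each vessel is thus topped up with empties to a level that partly matches the cargo on the other lanes. These levels may depend on every batch at sea. Our main result limits that dependence.

The *inventory position* of a port is its stock plus the containers sailing toward it. Let $m_i$ be the total at sea toward port $i$ at the start of the period. After loading, the inventory positions are

$$y_i(u)=\nu_i+u_{i-1}-u_i,\qquad\text{where }\nu_i=z_i+m_i+d_{i-1}-d_i.$$

Write $\langle y\rangle=\sum_i y_ie_{o_i}$ for the state with inventory positions $y$ and nothing booked or at sea. Define

$$\eta_{i,t}=\sum_{l=1}^{L_i-1}\alpha^lh_{i+1,t+l},\qquad \gamma_t=\sum_{i=1}^K\sum_{l=1}^{L_i-1}\alpha^l\big(h_{i+1,t+l}+b_{i+1,t+l}\big).$$

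For a surcharge $\theta\ge0$, let $\lambda^{[\theta]}(y)$ be the least feasible maximizer of

$$\alpha\sum_i r_{i,t+1}(\lambda_i)+Q_t(\langle y\rangle+B\lambda)-\theta\sum_i\lambda_i.\tag{3}$$

Let $u^{[\theta]}$ be the least maximizer over $u\ge0$ of

$$H_t(\langle y(u)\rangle)-\sum_iG_{i,t}(z_i-d_i-u_i)-\sum_i(c_{i,t}-\eta_{i,t}+\theta)u_i.\tag{4}$$

Whatever the transit times, the first rule depends on $K$ state variables. The second depends on the $2K$ variables $\nu_i$ and $z_i-d_i$.

**Theorem 3.** *Consider a cyclic route with arbitrary transit times.*

*(i) At every actual pricing state $x$ with inventory positions $y$,*
$$\lambda^{[\gamma_t]}(y)\ \le\ \lambda_{t+1}^*(x)\ \le\ \lambda^{[0]}(y).$$

*(ii) Under Assumption 2, at every actual state $s$,*
$$u^{[\gamma_t]}\ \le\ u_t^*(s)\ \le\ u^{[0]}.$$

The arrival schedule can therefore affect a decision no more than a change of $\gamma_t$ in the current unit costs would. This surcharge does not accumulate over the horizon. Nor does it depend on the fleet size, the demand distribution or the number of containers at sea.

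In general, the surcharge in part (i) cannot be reduced. Take two ports, $\alpha=1$, $L_2=L\ge2$ and no noise. Let the only holding and leasing costs be $hx^++bx^-$, with $h,b>0$, at port 1 in periods $t+1,\dots,t+L-1$. Then $\gamma_t=(L-1)(h+b)$. Let repositioning cost more than $\gamma_t$. Let the only cargo be on lane 1 in period $t+1$, with

$$\Lambda=[0,N],\qquad r(\lambda)=(L-1)b\lambda-\gamma_t\lambda^2/(2N).$$

For $y=(N,0)$ and $0\le\theta\le\gamma_t$, we get $\lambda_1^{[\theta]}=N(1-\theta/\gamma_t)$. The optimum is $N$ if all containers are at port 1, and $0$ if they have all just left port 2. Both bounds are attained at the same inventory positions.

For two ports, the repositioning bounds are explicit. Let $\bar H_t'$ be the left derivative of $y\mapsto H_t(\langle y,N-y\rangle)$, and put

$$\tau_t(\xi)=\sup\{y:\bar H_t'(y)+\xi\ge0\}\in[-\infty,\infty].$$

For a given fleet size, this target does not depend on the state.

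**Corollary 1.** *Let $K=2$ and $G_{i,t}(x)=h_{i,t}x^++b_{i,t}x^-$, and suppose Assumption 2 holds. Define*

$$U(c)=\Big(\nu_1-\operatorname{median}\big\{\tau_t(c-h_{1,t}),\ m_1+d_2,\ \tau_t(c+b_{1,t})\big\}\Big)^+.$$

*Then*

$$U(c_{1,t}-\eta_{1,t}+\gamma_t)\ \le\ u_{1,t}^*\ \le\ U(c_{1,t}-\eta_{1,t}),$$

*and symmetrically for port 2. If $L_1=L_2=1$, then $u_{1,t}^*=U(c_{1,t})$.*

Consider the one-period case, and write $s_O=\tau_t(c_{1,t}-h_{1,t})$ and $s_O^+=\tau_t(c_{1,t}+b_{1,t})$. When $d_2\le s_O^+$, the formula reads $u_{1,t}^*=(\nu_1-\max\{s_O,d_2\})^+$. Up to tie-breaking, this is the rule in Theorem 3 of Lu et al. When both $d_2$ and $\nu_1$ exceed $s_O^+$, the liner leases containers in order to reposition down to $s_O^+$. This is the case their Assumption 4 excludes. Translating $G_{1,t}$, as their approximate model does, only translates the middle entry of the median.

## 5 General Networks

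On a cyclic route, moving $\omega$ idle containers to port $i$ from any other port raises each decision on lane $i$ by between $0$ and $\omega$. Both bounds fail on every lane of every other strongly connected network.

**Theorem 4.** *Fix a strongly connected network, its transit times, a lane $(i,j)$ and an integer $\kappa$. Choose as the decision either the expected demand or the repositioning quantity on that lane. In each case below, there are a horizon, data satisfying Assumptions 1 and 2, and a state such that, for all $\omega\in[0,1]$, the optimal decision is unique and changes by exactly $\kappa\omega$.*

*(i) The network is not a cyclic route, and $\omega$ idle containers are moved to $i$ from any prescribed port $k\notin\{i,j\}$.*

*(ii) The network is a cyclic route, and the fleet is enlarged by $\omega$ containers at $i$.*

Part (ii) shows that Theorem 1 must compare states with equal fleet sizes, even for two ports. In our construction, the chance of high demand limits the cargo that a cycle can accept in each round. One more container relaxes this limit in every round, and the effects add up in the first decision. On a network that is not a single cycle, a transfer between ports can change the number of containers on a subcycle in the same way.

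These instances have time-varying costs, closed lanes, linear revenues and two-point noise. They show that the network's shape alone gives no guarantee. They do not show that such responses are typical.

## 6 Extension: Dependent Demand and External Flows

Suppose an observed, exogenous, finite-state Markov chain modulates the revenues and noise distributions. Suppose also that integrable external flows, modulated by the same chain, are added to port stocks together with the demand noise. The results of Section 4 then hold for each state of the chain, with $N$ the current fleet size.

Indeed, only $Q_t$ changes, and it remains an average of translates of functions in $\mathcal M$. The couplings in our proofs use the same exogenous path on both sides. This extension covers contract cargo between nonconsecutive ports, at fixed rates and with finitely many possible volumes, because the chain can record such cargo while it is at sea.

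## 7 Concluding Remarks

The monotone structure found by Lu et al. holds in the exact model on every cyclic route. Their inventory-position targets extend to long voyages as bounds separated by an explicit cost surcharge. No other strongly connected network has the monotone structure for all data.

Two limitations remain. First, rules (3) and (4) use restrictions of the exact value functions. We do not give a low-dimensional recursion for them, or an optimality gap for the heuristic of Lu et al. Second, Theorem 4 uses time-varying data. We do not know which networks have monotone policies for all stationary data.

# Appendices

## A Supermodularity

We use two facts from Topkis (1998, Sections 2.6–2.8).

**(T1)** A concave function of the difference of two coordinates is supermodular. Restricting such differences to intervals defines a sublattice.

**(T2)** Let $g$ be supermodular on a sublattice of $\mathbb R^n\times\mathbb R^K$. Suppose the maximizers of $g(v,\cdot)$ form a nonempty compact set for each $v$. Then a least maximizer exists and is nondecreasing in $v$, and the maximum value is supermodular in $v$.

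**Lemma A.1.** *Let $\Phi$ and $\Psi$ have least maximizers $a$ and $a'$ on a product of intervals. If $\Phi$ is supermodular and $\Psi-\Phi$ is nondecreasing, then $a\le a'$.*

*Proof.* We have
$$0\ge\Psi(a\vee a')-\Psi(a')\ge\Phi(a\vee a')-\Phi(a')\ge\Phi(a)-\Phi(a\wedge a').$$
So $a\wedge a'$ maximizes $\Phi$, and it must equal $a$. ∎

## B Technical Lemmas

**Lemma B.1.** *Let $F\in\mathcal M$. For each $i$, let $\phi_i$ be either continuous and concave on a compact interval $I_i$, or linear with negative slope on $I_i=[0,\infty)$. Then*
$$\tilde F(s)=\max_{a\in\prod_iI_i}\Big\{\sum_i\phi_i(a_i)+F(s+Ba)\Big\}$$
*belongs to $\mathcal M$. The least maximizer $a^*(s)$ exists and satisfies (2).*

*Proof.* Since $F$ is continuous and bounded above, the maximizers form a nonempty compact set. The function $\tilde F$ inherits concavity, the Lipschitz property and boundedness above.

Fix $s$. For $q\in\mathbb R^K$, let $v[q]$ be $v$ with each $v_{o_i}$ replaced by $q_i$. At state $s+Dv$, substitute $q_i=v_{o_i}+a_i$. The objective becomes
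$$\sum_i\phi_i(q_i-v_{o_i})+F(s+Dv[q]).$$
By (T1), it is supermodular on the sublattice $\{(v,q):q_i-v_{o_i}\in I_i\text{ for all }i\}$. By (T2), $\tilde F(s+Dv)$ is supermodular in $v$, and
$$q_i^*(v)=v_{o_i}+a_i^*(s+Dv)$$
is nondecreasing in $v$.

Since $D\mathbf 1=0$, we have $q_i^*(\zeta\mathbf 1)=\zeta+a_i^*(s)$ for every real $\zeta$. Comparing $v$ with $(\min_pv_p)\mathbf 1$ and $(\max_pv_p)\mathbf 1$ gives (2). ∎

Let $\mathcal L_i$ be the set of sea positions on lane $i$, and let $\mathcal L=\bigcup_i\mathcal L_i$. Fix $t$. For $p=o_{i+1}-l\in\mathcal L_i$, put
$$\eta(p)=\alpha^lh_{i+1,t+l},\qquad\beta(p)=\alpha^lb_{i+1,t+l}.$$
Extend $\eta$, $\beta$ and $\delta$ to sets by summation. Then $\eta(\mathcal L_i)=\eta_{i,t}$ and $\eta(\mathcal L)+\beta(\mathcal L)=\gamma_t$.

**Lemma B.2.** *For $F\in\{H_t,Q_t\}$, $x\in\mathbb R^n$, $E\subseteq\mathcal L$ and $\omega\ge0$,*
$$-\omega\eta(E)\le F(x+\omega\delta_E)-F(x)\le\omega\beta(E).$$

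*Proof.* By telescoping, it suffices to take $E=\{p\}$ with $p=o_{i+1}-l$. Feasibility does not depend on the state, so the same noise-dependent decisions can be used from both states. The $\omega$ containers then reach port $i+1$ in period $t+l$ instead of $t+l+1$. The only term of the profit that changes is $G_{i+1,t+l}$, whose argument rises by $\omega$. Discounted profit therefore changes by an amount in $[-\omega\eta(p),\omega\beta(p)]$. Taking suprema over policies proves the claim. ∎

Let $\Pi$ be the linear map that moves the contents of each $\mathcal L_i$ to $o_{i+1}$ and leaves the other contents in place. The difference $F(\Pi x)-F(x)$ can grow with the number of containers at sea. The next lemma shows that the difference in *marginal* values stays bounded.

**Lemma B.3.** *Let $F\in\{H_t,Q_t\}$ and let $x$ be nonnegative on $\mathcal L$. Let $A$ be a set of positions disjoint from $\mathcal L$, let $E\subseteq\mathcal L$, and let $\omega\ge0$. Then*
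$$\big[F(x+\omega\delta_A)-F(x)\big]-\big[F(\Pi x+\omega\delta_{A\cup E})-F(\Pi x)\big]-\omega\eta(E)\ \in\ [-\omega\gamma_t,\,0].$$

*Proof.* We have $\Pi x=x+Dv$ for some $v\ge0$ supported on $\mathcal L$. Supermodularity and Lemma B.2 give
$$
\begin{aligned}
F(x+\omega\delta_A)-F(x)&\le F(\Pi x+\omega\delta_A)-F(\Pi x)\\
&\le F(\Pi x+\omega\delta_{A\cup E})-F(\Pi x)+\omega\eta(E).
\end{aligned}
$$
This is the upper bound.

For the lower bound, let $A'$ be the complement of $A\cup\mathcal L$. The $\delta_p$ sum to zero around the ring, so $\delta_{A\cup\mathcal L}=-\delta_{A'}$. Since $A'$ is disjoint from $\mathcal L$, supermodularity gives
$$F(x-\omega\delta_{A'})-F(x)\ge F(\Pi x-\omega\delta_{A'})-F(\Pi x).$$
Applying Lemma B.2 before and after this inequality yields
$$
\begin{aligned}
F(x+\omega\delta_A)-F(x)
&\ge F(x+\omega\delta_{A\cup\mathcal L})-F(x)-\omega\beta(\mathcal L)\\
&\ge F(\Pi x+\omega\delta_{A\cup\mathcal L})-F(\Pi x)-\omega\beta(\mathcal L)\\
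&\ge F(\Pi x+\omega\delta_{A\cup E})-F(\Pi x)-\omega\big(\beta(\mathcal L)+\eta(\mathcal L\setminus E)\big).
\end{aligned}
$$
Finally, $\beta(\mathcal L)+\eta(\mathcal L\setminus E)=\gamma_t-\eta(E)$. ∎

## C Proofs of Main Results

**Proof of Lemma 1.** Since $(Dv)_p=v_{p-1}-v_p$, (T1) shows that $s\mapsto-G_{i,t}(s_{o_i})$ belongs to $\mathcal M$. The class is closed under sums, positive multiples and expectations over integrable translations.

Define $\tilde v_p=v_p$ for idle $p$, and $\tilde v_p=v_{p-1}$ otherwise. Then
$$\Gamma Dv=D\tilde v.\tag{5}$$
Indeed, both sides have entry $0$ at a booked position $p$, entry $v_{p-2}-v_{p-1}$ at a sea position, and entry $v_{p-2}-v_p$ at an idle position. The map $v\mapsto\tilde v$ commutes with $\wedge$ and $\vee$. Hence $F\circ\Gamma\in\mathcal M$ whenever $F\in\mathcal M$.

Backward induction in (1), using Lemma B.1 for both maximizations, completes the proof. ∎

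**Proof of Theorem 1.** Part (i) follows from Lemmas 1 and B.1.

For part (ii), apply (2) at $s+\omega e_p$ with $v=\omega e_p$. This gives $g(p+1)\ge g(p)$ for $p\ne o_i$, and $g(o_i+1)\ge g(o_i)-\omega$.

For part (iii), we claim that the two states always differ by $Dv'$, where all entries of $v'$ lie in $[\min_pv_p,\max_pv_p]$ and $v'_{o_i}-v_{o_i}$ is the accumulated difference of decisions on lane $i$. Initially $v'=v$. A decision adds its lane-$i$ difference to $v'_{o_i}$, and the result stays in the interval by (2). By (5), sailing copies entries and leaves the idle ones unchanged. Common noise does not change $v'$. The claim follows by induction and implies (iii). ∎

**Proof of Theorem 2.** Write $s=s^0+Bd$, where $s^0$ does not depend on $d$. For $d'\ge d$, apply (2) with $v_{o_i}=d_i'-d_i$ and all other entries zero. This gives
$$0\le f_i^*(d')-f_i^*(d)\le\max_j(d_j'-d_j).\tag{6}$$
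Let $S_i(d_{-i})$ be the value of $f_i^*$ at $d_i=0$. Its stated properties follow from (6).

The vector $f^*(d)$ is the least maximizer of $W_t(s^0+Bf)-c_t\cdot f$ over $f\ge d$. Maximizing first over $f_{-i}\ge d_{-i}$ leaves a concave function of $f_i$ that does not involve $d_i$. Its least maximizer on $[0,\infty)$ is $S_i(d_{-i})$. Its least maximizer on $[d_i,\infty)$ is therefore $\max\{d_i,S_i(d_{-i})\}$, which proves (i).

By (i), the inequalities in (ii) say that $f^*(f)=f$. The vector $f^*(d)$ has this property, because it remains optimal when the constraint is tightened to $f\ge f^*(d)$. Any $f\ge d$ with this property satisfies $f=f^*(f)\ge f^*(d)$ by (6). This proves (ii).

Finally, suppose $u_t^*\ge\omega\mathbf 1$ with $\omega>0$, and lower every component by $\omega$. Current port costs rise by at most $\omega\sum_ih_{i,t}$. Since $-\Gamma B\mathbf 1=\delta_{\mathcal L}$, Lemma B.2 shows that $H_t$ falls by at most $\omega\sum_i\eta_{i,t}$. Under Assumption 2, the saving $\omega\sum_ic_{i,t}$ exceeds the sum of these losses. This contradicts optimality. ∎

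**Proof of Theorem 3.** In each part, let $\Phi$ be the exact objective in (1), and let $\Psi_\theta$ be the corresponding objective (3) or (4). We show that raising one decision by $\omega\ge0$ changes $\Phi-\Psi_0$ by an amount in $[-\omega\gamma_t,0]$. Then both $\Psi_0-\Phi$ and $\Phi-\Psi_{\gamma_t}$ are nondecreasing, and Lemma A.1 gives the two bounds.

(i) The objectives are continuous and supermodular on a compact box, so they have least maximizers. Note that $\Pi(x+B\lambda)=\langle y\rangle+B\lambda$. The required estimate is Lemma B.3 for $F=Q_t$ at $x+B\lambda$, with $A=\{o_i\}$ and $E=\emptyset$.

(ii) We have $\langle y(u)\rangle=\langle\nu\rangle+Dv$, where $v_p=u_i$ for the positions $p=o_i,\dots,o_i+L_i$. Hence (4) is supermodular. Assumption 2 gives $c_{i,t}-\eta_{i,t}+\theta>0$, and $H_t$ is bounded above. So (4) has a least maximizer.

Put $x(u)=\Gamma(s+Bu)$. This vector is nonnegative on $\mathcal L$, and $\Pi x(u)=\langle y(u)\rangle$. Let $A=\{o_i,o_i+1\}$. Raising $u_i$ by $\omega$ adds $\omega\delta_A$ to $x(u)$ and adds $\omega\delta_{A\cup\mathcal L_i}$ to $\Pi x(u)$. Moreover,
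$$\Phi(u)-\Psi_0(u)=H_t(x(u))-H_t(\Pi x(u))-\sum_i\eta_{i,t}u_i.$$
The required estimate is Lemma B.3 for $F=H_t$ at $x(u)$, with $E=\mathcal L_i$. ∎

**Proof of Corollary 1.** Let $\Psi$ be the objective (4), and put $c=c_{1,t}-\eta_{1,t}+\theta$. By Theorem 3, it suffices to show that $u_1^{[\theta]}=U(c)$.

Lowering both components of $u$ equally leaves $y(u)$ unchanged and, by Assumption 2, strictly increases $\Psi$. So at most one component of $u^{[\theta]}$ is positive.

We claim that $u_1^{[\theta]}$ is the least maximizer of $\Psi(\cdot,0)$. This is immediate if $u_2^{[\theta]}=0$. Otherwise $u_1^{[\theta]}=0$, and the claim follows from supermodularity:
$$\Psi(u_1,0)-\Psi(0,0)\le\Psi(u_1,u_2^{[\theta]})-\Psi(0,u_2^{[\theta]})\le0.$$

Substitute $y=\nu_1-u_1$. We seek the largest maximizer over $y\le\nu_1$ of the concave function
$$H_t(\langle y,N-y\rangle)+cy-G_{1,t}(y-m_1-d_2).$$
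Its left derivative is $\bar H_t'(y)+c+b_{1,t}$ for $y\le m_1+d_2$, and $\bar H_t'(y)+c-h_{1,t}$ for larger $y$. The supremum of the set where this derivative is nonnegative is the median in the definition of $U(c)$. The largest maximizer is the smaller of this median and $\nu_1$, so $u_1^{[\theta]}=U(c)$.

For one-period transit times, $\eta_{1,t}=\gamma_t=0$ and the bounds coincide. ∎

**Proof of Theorem 4.** We prove (i) and indicate the change for (ii) at the end. Put $\rho=\kappa$ if $\kappa\ge1$, and $\rho=1-\kappa$ otherwise. Let $\alpha=1$, let $\bar L$ be the longest transit time, and let $M$ be a large constant.

Divide time into *stages* of $\bar L$ periods. Take $G(x)=hx^++bx^-$ everywhere. The default data are
$$\Lambda=\{0\},\quad\epsilon=0,\quad r=0,\quad h=b=0,\quad c=(\bar L+1)M.$$
We change the defaults only in the first period of a stage. Call a policy *clean* if it never pays a cost proportional to $M$. Under a clean policy, nothing is at sea when a stage begins.

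A *move* is a stage associated with a set of lanes having distinct origins and distinct destinations. These lanes have $\Lambda=[0,\rho+1]$, and their origins have $h=b=M$. A clean policy must ship the whole stock of each origin along its lane. In particular, a move along all lanes of a directed cycle rotates the stocks on that cycle.

*Step 1: The first decision.* Start with $z_i=\rho+\omega$ and $z_k=1-\omega$, and with all other stocks, demands and batches zero. In the first stage, set $b=M$ at port $i$.

- For the repositioning statement, give lane $(i,j)$ the cost $c=1/2$.
- For the pricing statement, give it $\Lambda=[0,\rho+1]$ instead, and insert one default period beforehand, in which the price is chosen.

A clean policy ships some $f\in[0,\rho+\omega]$ on this lane. This leaves three piles, of sizes $\rho+\omega-f$, $f$ and $1-\omega$. We call them the $i$-pile, the $j$-pile and the $k$-pile.

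*Step 2: Isolating two piles on a cycle.* Take a simple directed cycle $C$ through $(i,j)$. Suppose $C$ visits every port. Since the network is not a cyclic route, it has a lane outside $C$. This lane and part of $C$ form a shorter cycle sharing at least one lane with $C$. Rotate $C$ until the $i$-pile and the $j$-pile, which remain adjacent, occupy the ends of a shared lane. Then replace $C$ by the shorter cycle.

In either case, $C$ now carries both piles and misses some port. If it also carries the $k$-pile, choose a lane from $C$ to a port outside $C$, which exists by strong connectivity. Rotate until the $k$-pile is at the origin of that lane, and move it along the lane.

Now $C$ carries only the $i$-pile and the $j$-pile, at distinct ports, with total $\rho+\omega$. Designate the $j$-pile if $\kappa\ge1$, and the $i$-pile otherwise. Let $P$ be the port of the designated pile and $y$ its size. Let $P'$ be the port of the other pile.

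*Step 3: The rounds.* Append $\rho$ rounds, each consisting of the following stages.

1. The lane of $C$ leaving $P$ has $\Lambda=[\rho/2,\rho/2+1]$, revenue $r(\lambda)=\lambda$, and noise $\pm\rho/2$ with equal probabilities. The lane of $C$ leaving $P'$ has $c=1$. Port $P'$ has $b=M$.
2. Single-lane moves through the intermediate ports, if any, forward the laden batch along $C$ to $P'$ and the empty batch along $C$ to $P$.
3. Port $P$ has $b=M$. In the last round it also has $h=M$.

Assumption 1 holds. Assumption 2 holds because the default $c$ exceeds $\bar LM$ and stages with cheaper repositioning have no holding costs.

In a round, the liner chooses $\sigma=\lambda-\rho/2\in[0,1]$, observes $d\in\{\sigma,\sigma+\rho\}$, and repositions $u$. Apart from executing the moves, a clean policy must satisfy exactly
$$0\le u\le\rho+\omega-y,\qquad y'=y-d+u\ge0,$$
with $y'=0$ in the last round. Here $y'$ is the new size of the designated pile.

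We claim that a clean continuation from $y\in[0,\rho+\omega]$, with $l$ rounds remaining, exists if and only if $y\le l\omega$.

For necessity, high demand gives $0\le y'\le\omega-\sigma$. So $\sigma\le\omega$ in every round. On the path where demand is always low, $y$ falls by at most $\omega$ per round, and it must end at zero.

For sufficiency, choose $\sigma=\min\{y,\omega\}$. After low demand, take $u=0$, so that $0\le y'\le(l-1)\omega$. After high demand, take $u=\sigma+\rho-y$. This lies in $[0,\rho+\omega-y]$ and gives $y'=0$. All batches have size at most $\rho+1$, so the moves are feasible. Induction proves the claim.

The expected profit of a round is $\mathbb E(d-u)=\mathbb E(y-y')$. The rounds therefore earn exactly the initial size $y$ of the designated pile. Total profit is $y$ in the pricing case and $y-f/2$ in the repositioning case. Since $f=y$ or $f=\rho+\omega-y$, profit is strictly increasing in $y$. Also $\rho\omega\le\rho+\omega$, so every best clean policy has $y=\rho\omega$. That is,
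$$f=\kappa\omega\quad\text{if }\kappa\ge1,\qquad f=\rho+\kappa\omega\quad\text{if }\kappa\le0.$$

*Step 4: Optimal policies are clean.* The scenario tree is finite, so a policy is a vector $\pi$ in a fixed polyhedron. Its expected profit is $\ell(\pi)-MV(\pi,\omega)$. Here $\ell$ is linear, and $V$ is a sum, with fixed positive weights, of positive parts of affine functions of $\pi$. The parameter $\omega$ enters only their constant terms. The clean policies are those with $V=0$, and Step 3 shows that they exist for every $\omega\in[0,1]$.

Hoffman's (1952) theorem bounds the distance to a nonempty polyhedron by a constant times the total violation of its inequalities. The constant depends only on the coefficient matrix. Hence there is a $C_0$, independent of $\omega$ and $M$, such that every policy is within distance $C_0V(\pi,\omega)$ of a clean one. For $M>C_0\|\ell\|$, every optimal policy is therefore clean. This proves (i).

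For (ii), omit the $k$-pile and the moves of Step 2, and let $C$ be the whole route. ∎
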